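# Maxbias of the minimum volume ellipsoid estimator after $L_1$ location adjustment

Claude

*Autonomous unpublished manuscript*

The location part of the Minimum Volume Ellipsoid estimator (MVE) can be adjusted by computing the $L_1$ estimator in the metric of the ellipsoid, either once at the end or at each step. This has been recommended partly because $L_1$ has a low maxbias in a fixed metric. We ask whether the low maxbias survives when the metric is estimated from the same contaminated data, and answer the question for the half-coverage functionals at the $p$-variate normal model. For large $p$, adjustment lowers the maxbias if the outlier fraction $\varepsilon$ is a small multiple of $p^{-1/2}$. The final adjustment raises it once $\varepsilon\ge0.61\,p^{-1/2}$ (with $\varepsilon$ bounded away from $1/2$), and for fixed $\varepsilon$ it does so by a factor of order at least $\sqrt p$. For fixed $\varepsilon$ and $p\to\infty$ we obtain exact asymptotic equivalents of both adjusted maxbias curves. Adjusting at each step makes the maxbias exponential in $p$, with base $(1-\varepsilon)/\sqrt{1-2\varepsilon}$. In every fixed dimension $p\ge2$, both adjustments raise the maxbias when $\varepsilon$ is near $1/2$, and adjusting at each step changes its explosion exponent from $1$ to $(p+1)/2$.

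*Keywords:* explosion rate, $L_1$ estimation, location adjustment, maxbias curve, minimum volume ellipsoid

## 1. Introduction

Let $p\ge2$. For a positive definite matrix $A$, put $\|x\|_A^2=x^tAx$ and $E(\mu,A)=\{x:\|x-\mu\|_A\le1\}$. The MVE of a distribution $G$ on $\mathbb R^p$ (Rousseeuw 1985) is an ellipsoid $E$ of smallest volume with $G(E)\ge\frac12$. The $L_1$ location of $G$ in the metric $A$ is

$$m(A,G)=\operatorname*{argmin}_m\int(\|x-m\|_A-\|x\|_A)\,dG(x). \tag{1.1}$$

Croux, Haesbroeck and Rousseeuw (2002), henceforth CHR, proposed to recompute the location in the MVE algorithm, by means of the Minimum Volume Ball (MVB) or of (1.1). When the search runs over all shapes, their proposals correspond to three affine equivariant functionals:

- $T_0(G)$ is the center of the MVE. MVB adjustment gives the same functional.
- $T_1(G)=m(A,G)$, where $E(\mu,A)$ is the MVE. This is $L_1$ adjustment *at the end*.
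- $T_2(G)$ is the center of the smallest ellipsoid $E=E(\mu,A)$ with $G(E)\ge\frac12$ and $\mu=m(A,G)$. This is $L_1$ adjustment *at each step*.

By equivariance we take $F=N(0,I_p)$ as the normal model. For $0<\varepsilon<\frac12$ the maxbias curves are

$$B_j=B_j(\varepsilon,p)=\sup_H\|T_j((1-\varepsilon)F+\varepsilon H)\|,\qquad j=0,1,2, \tag{1.2}$$

where $H$ is arbitrary. Our results hold however ties between optimal ellipsoids are broken.

CHR compared the maxbias curves of $L_1$ and the MVB in a fixed metric, and the low curve of $L_1$ was one of their reasons for recommending it. Their simulations in dimensions 2 and 3 showed little difference between adjusting once and adjusting at each step. In $T_1$ and $T_2$, however, the outliers act on the metric as well as on the location. Does $L_1$ adjustment actually lower the maxbias of the MVE, and does it matter when it is applied?

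To our knowledge $B_1$ and $B_2$ have not been studied. Breakdown and asymptotic properties of two-stage estimators like $T_1$ were obtained by Lopuhaä (1992) and Hössjer and Croux (1995). For the unadjusted MVE, Yohai and Maronna (1990) found that point contamination can bias the scatter matrix severely. Adrover and Yohai (2002) found that its location bias increases with $p$, unlike that of the projection estimator. The univariate case is treated by Croux and Haesbroeck (2002). The bias of $L_1$ in a fixed metric is known to be of order $\varepsilon\sqrt p$ (see Lai, Rao and Vempala 2016).

Section 2 gives the asymptotic form of $B_1$ and shows that the adjustment turns from helpful to harmful when $\varepsilon$ is of order $p^{-1/2}$. Section 3 gives the asymptotic form of $B_2$. Section 4 treats fixed dimensions, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Adjustment at the end

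Put

$$\beta=\frac{\varepsilon}{1-\varepsilon},\qquad \kappa=\frac{\beta}{\sqrt{1-\beta^2}}=\frac{\varepsilon}{\sqrt{1-2\varepsilon}},\qquad \gamma_\pm=\frac{1\pm\beta}2,\qquad z=\Phi^{-1}(\gamma_+).$$

Let $r_\gamma^2$ be the $\gamma$-quantile of $\chi^2_p$, write $r_\pm=r_{\gamma_\pm}$, and put

$$s=p\ln(r_+/r_-). \tag{2.1}$$

An ellipsoid needs $F$-mass $\gamma_+$ if it covers no outliers, and only $\gamma_-$ if it covers them all. Thus $s$ is the log-volume that the MVE can spend on reaching the outliers. Fix $\varepsilon_0<\frac12$. By the local limit theorem, $s\sim z\sqrt{2p}$ as $p\to\infty$, uniformly in $0<\varepsilon\le\varepsilon_0$.

Finally, define $\Lambda(s)\ge1$ by

$$\ln\Lambda+\tfrac12(\Lambda^{-2}-1)=s. \tag{2.2}$$

Then $\Lambda(s)\ge e^s$, and $\Lambda(s)\sim e^{s+1/2}$ as $s\to\infty$.

**Theorem 1.** *As $p\to\infty$, uniformly in $0<\varepsilon\le\varepsilon_0$,*

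$$B_1\sim\min(\kappa,1)\sqrt p\,\Lambda(s). \tag{2.3}$$

*In particular, for fixed $\varepsilon$ we have $B_1\sim\min(\kappa,1)\sqrt{ep}\,(r_+/r_-)^p$.*

**Theorem 2.** (a) *Fix $\tau>0$. As $p\to\infty$, uniformly in $\tau/\sqrt p\le\varepsilon\le\varepsilon_0$,*

$$B_1/B_0\ge(1-o(1))\min(\kappa,1)\sqrt{ep}. \tag{2.4}$$

*Hence, for large $p$, $B_1>B_0$ whenever $0.61/\sqrt p\le\varepsilon\le\varepsilon_0$.*

(b) *There are absolute constants $C$ and $p_0$ such that, for $p\ge p_0$ and $0<\varepsilon\le1/\sqrt p$,*

$$\max(B_1,B_2)\le C(\varepsilon\sqrt p)^{1/2}B_0 .$$

The loss in part (a) has a geometric explanation. A cluster of outliers can stretch the MVE by the factor $\Lambda(s)$. The center stays comparatively close to the good data, since an off-center ellipsoid wastes much volume in high dimensions. The $L_1$ step has no such restraint, and moves the estimate a fraction $\min(\kappa,1)$ of the way to the tip of the ellipsoid.

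*Remark 1.* Reweighting does not remove the loss, because these outliers lie inside the MVE. For fixed $\varepsilon$, the lower bound in (2.3) also holds when the final $L_1$ step uses only the points in an enlarged copy of the MVE. This is the kind of rejection rule suggested in Section 8 of CHR.

## 3. Adjustment at each step

**Theorem 3.** *For fixed $0<\varepsilon<\frac12$ and $p\to\infty$,*

$$B_2\sim\beta\sqrt s\;e^{-\frac34\beta^2(1-\beta^2)}\left(\frac{r_+^2+\kappa^2p}{r_-^2}\right)^{p/2}. \tag{3.1}$$

*In particular $B_2^{1/p}\to(1-\varepsilon)/\sqrt{1-2\varepsilon}$. Moreover, fix $0<\delta<1$ and let $\|x\|$ be $1-\delta$ times the right side of (3.1). Then $T_2((1-\varepsilon)F+\varepsilon\Delta_x)=x$ for large $p$, where $\Delta_x$ is the point mass at $x$.*

Thus $\ln B_2$ is of order $p$, whereas $\ln B_1$ is of order $\sqrt p$. At a nearly correct shape, the outliers pull the $L_1$ location a distance $\kappa\sqrt p$, which inflates the covering radius by $\sqrt{1+\kappa^2}=(1-\varepsilon)/\sqrt{1-2\varepsilon}$. This factor is familiar from Minsker's (2015) bound for the $L_1$ estimator. Here it enters the volume to the power $p$. The criterion therefore prefers an extremely long ellipsoid centered at the outliers.

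## 4. Maxbias near the breakdown point

The same ordering holds in low dimensions when $\varepsilon$ is large.

**Theorem 4.** *Fix $p\ge2$ and let $\varepsilon\uparrow\frac12$. Then*

$$B_0=(1-2\varepsilon)^{-1+o(1)},\qquad B_1=(1-2\varepsilon)^{-1+o(1)},\qquad B_2=(1-2\varepsilon)^{-\frac{p+1}2+o(1)},$$

*and*

$$\liminf B_1/B_0\ge\sqrt p\,(1+1/p)^{(p+1)/2}. \tag{4.1}$$

The right side of (4.1) is $3\sqrt3/2\approx2.6$ in the plane. It is equivalent to $\sqrt{ep}$ for large $p$, in agreement with (2.4).

## 5. Conclusions

The low maxbias of the $L_1$ estimator does not in general carry over to the adjusted MVE. In high dimensions, adjustment protects against a fraction of outliers that is small compared with $p^{-1/2}$, but it raises the maxbias at every fixed fraction. Its gain in efficiency at normal data therefore has a price. If $L_1$ adjustment is used, Theorems 1, 3 and 4 give a robustness argument for applying it only once.

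We have determined the order, but not the exact constant, of the level at which $B_1$ overtakes $B_0$. We also do not claim that (2.4) and (4.1) are equalities. All results concern the functionals, so they do not describe searches over a limited number of subsets.

## Appendix

Throughout, $G=(1-\varepsilon)F+\varepsilon H$, $X\sim F$, and $Z\sim N(0,1)$ is independent of any $\chi^2$ variable. The positive constants $c,C$ may change from line to line. We write $|E|=\det(A)^{-1/2}$ for the normalized volume of $E=E(\mu,A)$, and $a(E)$ for its longest semi-axis. The $\gamma$-quantile of $\chi^2_{p-1}$ is $\rho_\gamma^2$.

**Optimal ellipsoids.** The constraint $G(E)\ge\frac12$ reads

$$F(E)+\beta H(E)\ge\gamma_+. \tag{A.1}$$

Since $G$ is not concentrated on a line, $m(A,G)$ is unique and continuous in $A$. It does not change when $A$ is rescaled. Optimal ellipsoids exist in both problems, because ellipsoids of bounded volume with $F(E)\ge\gamma_-$ form a compact family. They satisfy $\gamma_-\le F(E)\le\gamma_+$, since a larger mass would allow shrinking about the center. The MVE has $|E|\le r_+^p$.

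**Symmetrization.** Consider the spheroids

$$D(t,L,r)=\{x:(x_1-t)^2/L^2+x_2^2+\dots+x_p^2\le r^2\},\qquad |D|=Lr^p.$$

The Schwarz symmetral of $E$ about a unit vector $u$ replaces each section orthogonal to $u$ by a ball of equal $(p-1)$-volume centered on $\mathbb Ru$. After rotating $u$ to $e_1$, it is a spheroid $D(t,L,r)$ of volume $|E|$. Here $t=u^t\mu$, and $Lr$ is the half-width of $E$ in direction $u$.

A centered ball uniquely maximizes normal measure for a given volume. Hence $F(D)\ge F(E)$, with equality only if $E$ is its own symmetral. If $F(E)\ge\gamma$, it follows that

$$|E|\ge r_\gamma^p,\qquad r\ge\rho_\gamma,\qquad Lr\ge\gamma,\qquad a(E)\le|E|/\rho_\gamma^{p-1}. \tag{A.2}$$

If $F(E)\ge\gamma_-$, then $E$ meets every halfspace $\{u^tx\le z\}$, so

$$t\le Lr+z,\qquad\|\mu\|\le a(E)+z. \tag{A.3}$$

**The $L_1$ equation.** Put $\psi_A(m)=\mathrm E[(m-X)/\|m-X\|_A]$. The first order condition gives $\|\psi_A(m)\|_A\le\beta$ at $m=m(A,G)$. If $H=\Delta_x$, then $m=x$ exactly when $\|\psi_A(x)\|_A\le\beta$. Otherwise

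$$\psi_A(m)=\beta\,(x-m)/\|x-m\|_A. \tag{A.4}$$

Define the odd increasing function $h(y)=\mathrm E[y(y^2+\chi^2_{p-1})^{-1/2}]$ and let $k=h^{-1}(\beta)$. As $p\to\infty$, $h(y\sqrt p)/y\to(1+y^2)^{-1/2}$ uniformly in $y>0$. Therefore $k\sim\kappa\sqrt p$ uniformly in $\varepsilon\le\varepsilon_0$.

**Lemma 1.** *Let $\mu\ne0$ and let $D(t,L,r)$ be the symmetral of $E(\mu,A)$ about the direction of $A\mu$. Then $t/L=r\|\mu\|_A$ and $\|\psi_A(\mu)\|_A\le h(t/L)$.*

**Proof:** Put $b=\|\mu\|_A$. Then $t=b^2/\|A\mu\|$ and $Lr=b/\|A\mu\|$, which gives the first claim.

Now measure lengths and angles in the metric $A$. Let $x$ be the component of $X$ along $\mu$, and $S$ the distance from $X$ to $\mathbb R\mu$. The angles of $\mu+X$ and $\mu-X$ with $\mu$ add up to

$$\omega=\pi-\arctan\frac{b+x}S-\arctan\frac{b-x}S .$$

The sum of the arctangents is nonnegative and is largest at $x=0$. The two vectors lie in a plane, on opposite sides of $\mathbb R\mu$. So the average of their unit vectors has length $\cos(\omega/2)\le b(b^2+S^2)^{-1/2}$. By symmetry of $F$,

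$$\|\psi_A(\mu)\|_A\le\mathrm E\,b(b^2+S^2)^{-1/2}.$$

The sections of the cylinder $\{S\le y\}$ by hyperplanes with Euclidean normal $A\mu$ have the volume of a $(p-1)$-ball of radius $yr$. Symmetrizing them gives $P(S\le y)\le P(\chi^2_{p-1}\le y^2r^2)$. The expectation is therefore at most $h(rb)$. □

Let $g$ be the distribution function of $\chi^2_{p-1}$. We use the standard bounds $\sup|g^{(j)}|=O(p^{-j/2})$ for $j=1,2,3$, and $g'\ge c/\sqrt p$ on each interval $p\pm C\sqrt p$. We also use that every normal variable $N$ satisfies

$$P(N^2\le\delta^2\mathrm EN^2)\le C\delta. \tag{A.5}$$

**Lemma 2.** *The following hold as $p\to\infty$, uniformly for $\gamma$ in a compact subset of $(0,1)$.*

(a) *If $F(D(t,L,r))=\gamma$ and $w=(1+t^2)/L^2$ is bounded, then $r^2=r_\gamma^2+w-1+o(1)$ and*

$$\ln(|D|/r_\gamma^p)=\ln L+\tfrac12(w-1)+o(1).$$

*Also $\rho_\gamma^2=r_\gamma^2-1+o(1)$.*

(b) *If $F(E(\mu,A))\ge\gamma$ and $|E|\le e^\sigma r_\gamma^p$, then*

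$$1+\|\mu\|^2\le(1+o(1))e^{2\sigma},\qquad a(E)\le(1+o(1))\sqrt p\,\Lambda(\sigma).$$

**Proof:** (a) Let $U=(Z-t)^2/L^2$, so $\mathrm EU=w$ and $\mathrm EU^2\le3w^2$. With $r^2=r_\gamma^2+v$ and $v$ bounded,

$$F(D)=\mathrm Eg(r_\gamma^2+v-U)=g(r_\gamma^2)+g'(r_\gamma^2)(v-w)+O(1/p).$$

The case $v=0$, $U=Z^2$ has value $\gamma$. Since $F(D)$ increases in $v$, comparison gives $v=w-1+o(1)$, and the volume formula follows. Taking $U=0$ gives the formula for $\rho_\gamma$.

(b) We first show that $F(D)=\gamma$ implies $v\ge cw$ when $w\ge w_0$, for suitable constants. It suffices to prove $\mathrm Eg(r_\gamma^2+cw-U)<\gamma$.

By (A.5), choose $c_1\le1$ with $P(U\le2c_1w)\le\gamma/2$. Then choose $K$ with $g(r_\gamma^2-c_1K\sqrt p)<\gamma/2$. This settles $w\ge K\sqrt p$ for any $c\le c_1$. For $w\le K\sqrt p$, the bounds on $g'$ and $P(U>2c_1w)\ge\frac12$ give

$$\mathrm Eg(r_\gamma^2+cw-U)\le g(r_\gamma^2)+(Cc-c_2)w/\sqrt p,$$

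with $c_2>0$ independent of $c$. Since $g(r_\gamma^2)\le\gamma+C/\sqrt p$, the claim follows for small $c$ and large $w_0$. By Bernoulli's inequality, after increasing $w_0$ we have $(r/r_\gamma)^p\ge\sqrt w\ge1$ for $w\ge w_0$.

Now symmetrize $E$ about an arbitrary direction. Keeping $t$ and $Lr$ fixed, reduce $r$ until $F(D)=\gamma$.

If $w\ge w_0$, then $e^\sigma\ge L\sqrt w=\sqrt{1+t^2}$, and $Lr=|D|/r^{p-1}\le e^\sigma r_\gamma\le\Lambda(\sigma)r_\gamma$.

If $w<w_0$, then $r\sim\sqrt p$, and (a) gives

$$\sigma+o(1)\ge\ln L+\tfrac12(w-1)\ge\max\left\{\tfrac12\ln(1+t^2),\ \ln L+\tfrac12(L^{-2}-1)\right\}.$$

As $\ln\Lambda$ is uniformly continuous, $L\le(1+o(1))\Lambda(\sigma)$.

Choosing the direction of $\mu$, and then that of the longest axis, proves (b). □

**Lemma 3.** *Fix $\gamma>0$ and let $F(E(\mu,A))\ge\gamma$.*

(a) *If $\max(\lambda_{\max}(A),\|\mu\|_A^2)\ge c$, then a translate of $\theta E$ has $F$-mass at least $\gamma/4$, where $\theta<1$ depends only on $c$ and $\gamma$.*

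(b) *If $p\to\infty$ and $|E|^{1/p}\le(1+o(1))\sqrt p$, then $\lambda_{\max}(A)\to0$, $\|\mu\|_A\to0$ and $\operatorname{tr}A\to1$. Uniformly for bounded $y=\|m\|_A>0$,*

$$\langle\psi_A(m),m/y\rangle_A=(1+o(1))\,y/\sqrt{1+y^2}. \tag{A.6}$$

*Consequently $\|m(A,G)\|_A\le(1+o(1))\kappa$, uniformly in $H$ and $\varepsilon\le\varepsilon_0$.*

**Proof:** (a) Put $W=A^{1/2}(X-\mu)$. Some unit vector $u$ has $\mathrm E(u^tW)^2\ge c$. By (A.5), $P(|u^tW|\le\delta)\le\gamma/2$ for some $\delta=\delta(c,\gamma)>0$. Thus one of the caps $\{\|W\|\le1,\ \pm u^tW\ge\delta\}$ has probability at least $\gamma/4$. That cap lies in $\{\|W\mp\delta u\|^2\le1-\delta^2\}$.

(b) If one of the first two limits failed, (a) and (A.2) would give $\theta|E|^{1/p}\ge r_{\gamma/4}\sim\sqrt p$ along a subsequence. This contradicts the hypothesis.

The variable $Q=\|W\|^2$ has $\operatorname{Var}Q\le4\lambda_{\max}\mathrm EQ$ and $P(Q\le1)\ge\gamma$. Chebyshev's inequality gives $\operatorname{tr}A\le\mathrm EQ\le1+o(1)$. Conversely, $\operatorname{tr}A\ge p|E|^{-2/p}\ge1-o(1)$.

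In an eigenbasis of $A$, Gaussian integration yields

$$\psi_A(m)_i=\frac{m_i}{\sqrt\pi}\int_0^\infty\frac{\mathrm E\exp(-v\|m-X\|_A^2)}{\sqrt v\,(1+2v\lambda_i)}\,dv .$$

Once $2\lambda_{\max}\le\operatorname{tr}A$, the numerator is at most $\prod_j(1+2v\lambda_j)^{-1/2}\le(1+v\operatorname{tr}A)^{-1}$. Also $\|m-X\|_A^2-1-y^2\to0$ in probability. Dominated convergence, uniformly in $i$, gives (A.6).

The left side of (A.6) is nondecreasing along rays by convexity, and it is at most $\beta=\kappa/\sqrt{1+\kappa^2}$ at $m(A,G)$. The last claim follows. □

**Lemma 4.** *Let $H=\Delta_{\xi e_1}$, $\xi>0$. Suppose some ellipsoid containing $\xi e_1$ has $F$-mass at least $\gamma_-$ and volume below $r_+^p$. Then every MVE is a spheroid $D(t,L,r)$ containing $\xi e_1$, and $\|T_1\|\ge\min(\xi,kL)$.*

**Proof:** An MVE $E$ has $|E|<r_+^p$, so $F(E)<\gamma_+$ and $\xi e_1\in E$. Its symmetral $D$ about $e_1$ also contains $\xi e_1$. If $D\ne E$, then $F(D)>\gamma_-$, and shrinking $D$ slightly towards $\xi e_1$ contradicts optimality. So $E=D$.

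By symmetry and uniqueness, $T_1=ye_1$. If $y\ne\xi$, then (A.4) and Lemma 1 give $\beta\le h(|y|/L)$, that is, $|y|\ge kL$. □

**Proof of Theorem 1:** It suffices to consider sequences along which $\kappa$ converges and $s$ converges in $[0,\infty]$.

*Upper bound.* Let $E=E(\mu,A)$ be an MVE. Lemmas 2(b) and 3(b) give

$$\|T_1\|\le a(E)\|T_1\|_A\le(1+o(1))\kappa\sqrt p\,\Lambda(s).$$

It remains to treat $\lim\kappa>1$, in which case $s\to\infty$.

If $H(E)<\frac12$, then $F(E)>\frac12$ by (A.1). Lemma 2(b) applies with $\sigma=p\ln(r_+/r_{1/2})\sim s/2$. Hence $a(E)$, and with it $\|T_1\|$, is $o(\sqrt p\,\Lambda(s))$.

If $H(E)\ge\frac12$, consider any $m$ with $\|m\|_A>1+\|\mu\|_A$. Every point of $E$ contributes positively to the radial derivative of the objective in (1.1) at $m$. By (A.6) and convexity, the left radial derivative divided by $1-\varepsilon$ is at least $2^{-1/2}-\beta/2-o(1)>0$. Therefore $\|T_1\|_A\le1+o(1)$, as required.

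*Lower bound.* If $s\to0$, put the outliers at $\xi e_1$ with $\xi$ very large. By (A.2) and (A.3) the MVE cannot cover them, so it is the centered ball. The last step in the proof of Lemma 4 gives $\|T_1\|\ge k\sim\kappa\sqrt p$.

If $\lim s>0$, fix a small $\delta>0$ and take $\xi=(1-2\delta)\sqrt p\,\Lambda(s)$. By Lemma 2(a), the spheroid with $t=0$, $L=(1-\delta)\Lambda(s)$ and $F$-mass $\gamma_-$ eventually contains $\xi e_1$ and has volume below $r_+^p$. So Lemma 4 applies.

For the MVE $D(t,L,r)$, Lemma 3(b) gives $r\sim\sqrt p$ and $t=o(Lr)$. From $\xi\le t+Lr$ we get $L\ge(1-o(1))\xi/\sqrt p$. Hence $\|T_1\|\ge(1-o(1))\min(1,\kappa)\xi$. Let $\delta\downarrow0$.

For Remark 1, restrict $G$ to an enlarged copy of this spheroid. The $L_1$ location is again of the form $ye_1$. If $y\ne\xi$, its first order condition and the concavity of $h$ on $[0,\infty)$ give

$$\beta\le\mathrm Eh\big((|y|+|Z|)/L\big)\le h\big((|y|+1)/L\big).$$

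Thus $|y|\ge\min(\xi,kL-1)$, which suffices for fixed $\varepsilon$. □

**Lemma 5.** *If $D=D(t,L,r)$ has $F(D)\ge\gamma_-$ and $|D|\le r_\gamma^p$ with $\gamma=\gamma_-+\beta/128$, then $B_0\ge t$.*

**Proof:** We first note that a nonzero polynomial $W$ of degree at most 2 with mean zero on a sphere satisfies $P(W>0)>1/128$. Indeed, $W$ is the orthogonal sum of a linear form and a traceless quadratic form. By independence of the length and direction of a normal vector, their kurtoses are at most the Gaussian bounds 3 and 15. Hence the kurtosis of $W$ is at most $(\sqrt3+\sqrt{15})^2<32$. The claim follows from

$$(\mathrm EW^2)^3/\mathrm EW^4\le(\mathrm E|W|)^2\le4\,\mathrm EW^2\,P(W>0).$$

Let $H$ be uniform on the intersection of the boundary of $D$ with the hyperplane $x_1=\xi$, where $\xi=t+Lr/\sqrt p$. An MVE $E(\mu,A)$ has $|E|\le|D|$, so $F(E)\le\gamma$. By (A.1), $H(E^c)\le1/128$. The preceding fact then forces $\int\|x-\mu\|_A^2\,dH\le1$.

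Put $M=\int(x-\mu)(x-\mu)^tdH$. Then $\det M=(\xi-\mu_1)^2(r^2/p)^{p-1}$, and $\operatorname{tr}(AM)\le1$ implies $\det(AM)\le p^{-p}$. Therefore

$$(\xi-\mu_1)^2\le|E|^2/(p\,r^{2p-2})\le L^2r^2/p,$$

so $\mu_1\ge t$. □

**Proof of Theorem 2:** (a) Here $s$ is bounded away from zero, so Lemma 2(b) gives $B_0^2\le(1+o(1))(e^{2s}-1)$. By (2.2),

$$\Lambda^2=e^{2s+1-\Lambda^{-2}}\ge e^{2s+1}(1-\Lambda^{-2})\ge e\,(e^{2s}-1).$$

Theorem 1 now gives (2.4). Finally, $\min(\kappa,1)\ge\varepsilon$ and $0.61\sqrt e>1$.

(b) A noncentral $\chi^2_p(t^2)$ law is a Poisson$(t^2/2)$ mixture of the laws $\chi^2_{p+2j}$, whose consecutive distribution functions differ by at most $C/\sqrt p$. So moving a centered ball by $t$ costs at most $Ct^2/\sqrt p$ in $F$-mass. Lemma 5 with $L=1$, $r=r_\gamma$ and $t^2=c\beta\sqrt p$ gives $B_0\ge c(\varepsilon\sqrt p)^{1/2}$.

Since $s$ is bounded, Theorem 1 gives $B_1\le C\varepsilon\sqrt p$.

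For $T_2$, Lemma 3(b) applied to the centered ball shows that $\|m(I_p,G)\|\le C$. The ball about this point with $F$-mass $\gamma_+$ is admissible for $T_2$, and has volume at most $Cr_-^p$ by Lemma 2(a). Applying Lemmas 2(b) and 3(b) to the optimal ellipsoid gives $B_2\le C\varepsilon\sqrt p$. □

The next lemma reduces an arbitrary contamination to a problem with an axis of symmetry.

**Lemma 6.** *For every $H$ and $L>0$ there is a unit vector $u$ such that, with $A_u=I_p+(L^{-2}-1)uu^t$, we have $m(A_u,G)=tu$ for some real $t$. This $t$ satisfies $\mathrm Eh((|t|+Z)/L)\le\beta$.*

**Proof:** If there were no such $u$, then $u\mapsto m(A_u,G)/\|m(A_u,G)\|$ would be a continuous self-map of the sphere that never sends $u$ to $-u$. It would be homotopic to the identity and have degree 1. But the map is even, and even maps have even degree (Hatcher 2002, Section 2.2).

The inequality follows from $\|\psi_{A_u}(tu)\|_{A_u}\le\beta$ by taking the component along $u$. □

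**Proof of Theorem 3:** Put $n=p-1$, $q=\rho_{\gamma_+}^2$, $R^2=k^2+q$ and $V=\beta\sqrt{es}\,R^p$. We show that $B_2\sim V/r_-^p$.

*Step 1: the constant.* Expanding in $\chi_n^2-n$, with $T=k^2+n$, gives

$$\beta=h(k)=kT^{-1/2}\left(1+\tfrac34nT^{-2}+o(1/p)\right).$$

Since $n/T\to1-\beta^2$, this yields $k^2=\kappa^2n-\frac32\beta^2+o(1)$. By Lemma 2(a),

$$R^2=r_+^2+\kappa^2p-(1+\kappa^2)-\tfrac32\beta^2+o(1).$$

As $1+\kappa^2=(1-\beta^2)^{-1}$, the ratio $V/r_-^p$ is equivalent to the right side of (3.1).

*Step 2: displaced spheroids.* Define $r(y,L)$ by $F(D(yL,L,r))=\gamma_+$. It increases in $y\ge0$. Let $y^2=k^2+o(1)$ and write $r^2=y^2+q+v$. The defining equation becomes

$$\mathrm Eg(q+v-N)=\gamma_+,\qquad N=-2yZ/L+Z^2/L^2 .$$

Fix $\delta_1>0$ and first suppose $L^2\ge\delta_1\sqrt p$. Then $\mathrm EN=o(1)$, $\mathrm EN^2=4\kappa^2p/L^2+o(\sqrt p)$ and $\mathrm E|N|^3=O(p^{3/4})$. Moreover,

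$$\frac{g''(q)}{g'(q)}=\frac{n-2-q}{2q}=-\frac{z+o(1)}{\sqrt{2p}} .$$

A second order Taylor expansion for bounded $v$, together with monotonicity in $v$, gives $v=\kappa^2s/L^2+o(1)$. Hence, uniformly in this range,

$$L\,r(y,L)^p=R^pL\exp\left(\frac{\beta^2s}{2L^2}+o(1)\right). \tag{A.7}$$

The main term has minimum $V$, attained at $L_0=\beta\sqrt s$.

Now let $y=k$ and $L^2<\delta_1\sqrt p$, and put $\sigma^2=2n+4k^2/L^2$. Dropping $Z^2/L^2$ and applying the Berry–Esseen theorem to $\chi^2_n$ gives

$$\gamma_+\le\Phi\big((q+v-n)/\sigma\big)+C/\sqrt p .$$

Since $q=n+z\sqrt{2n}+O(1)$, for small $\delta_1$ and large $p$ we obtain

$$v\ge\tfrac z2(\sigma-\sqrt{2n})-C\ge\frac{c\sqrt p}{L(1+L)},$$

with $c$ independent of $\delta_1$. Bernoulli's inequality gives $Lr^p/R^p\ge c\sqrt p/(1+L)$. If $\delta_1$ is small enough, this exceeds $V/R^p=O(p^{1/4})$. Altogether,

$$\inf_{L>0}L\,r(k,L)^p\sim V. \tag{A.8}$$

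*Step 3: upper bound.* For any $H$, apply Lemma 6 with $L=L_0$ and put $y=|t|/L_0$. Since $|h''|\le\mathrm E(1/\chi_n^2)=O(1/p)$, we get $h(y)\le\beta+O(p^{-3/2})$. Since $h'\ge c/\sqrt p$ on $[k,k+1]$, it follows that $y\le k+O(1/p)$.

By (A.7), there is an ellipsoid admissible for $T_2$ of volume at most $(1+o(1))V$. Lemma 2(b) yields $\|T_2\|\le(1+o(1))V/r_-^p$.

*Step 4: lower bound.* Let $H=\Delta_{\xi e_1}$ with $\xi\sim(1-\delta)V/r_-^p$. Consider the spheroid $D(\xi,\xi,r)$ of $F$-mass $\gamma_-$. For large $p$ we have $h(1)\le\beta$, so by Lemma 1 the $L_1$ location in its metric is its center $\xi e_1$. It is therefore admissible. By Lemma 2(a), an optimal ellipsoid $E(\mu,A)$ satisfies

$$|E|\le(1+o(1))\,\xi r_-^p=(1-\delta+o(1))V.$$

Suppose that $\mu\ne\xi e_1$. By (A.4), $\|\psi_A(\mu)\|_A=\beta$, so the symmetral $D(t,L,r)$ of Lemma 1 has $t/L\ge k$. Then (A.8) rules out $F(E)\ge\gamma_+$, and hence $\xi e_1\in E$.

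By (A.2), $r^{p-1}\le V/\gamma_-$, so $r\le C\sqrt p$ and $\|\mu\|_A\ge k/r\ge c$. Apply the last inequality of (A.2) to the ellipsoid supplied by Lemma 3(a). This gives

$$a(E)\le\theta^{p-1}|E|/\rho_{\gamma_-/4}^{p-1}\le\theta^pe^{C\sqrt p}\xi=o(\xi).$$

But $\xi e_1\in E$ and (A.3) imply $\xi\le2a(E)+z$, a contradiction. Thus $T_2=\xi e_1$. Letting $\delta\downarrow0$ completes the proof. □

**Proof of Theorem 4:** Constants may now depend on $p$. Put $\eta=\gamma_-\sim1-2\varepsilon$, so that $\beta=1-2\eta$. Both $r_+$ and $z$ are of order $\sqrt{\ln(1/\eta)}$, and $\rho_\eta^{p-1}$ is of order $\eta$. Also $k^2\ge c/\eta$, because $1-h(y)\ge c/y^2$ for $y\ge1$. By (A.2) and (A.3), every optimal ellipsoid satisfies

$$a(E)+\|\mu\|\le C|E|/\eta+z. \tag{A.9}$$

Let $c_p=\lim_{r\downarrow0}r^{1-p}P(\chi^2_{p-1}\le r^2)$ and $f(\theta)=(1-\theta^2)_+^{(p-1)/2}$. Consider a spheroid with $a=Lr\to\infty$ and $t=\theta a$. Integrating over sections gives, uniformly in $\theta$,

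$$F(D)\le c_pr^{p-1}\,\mathrm Ef(\theta-Z/a)=c_p\frac{|D|}a\,(f(\theta)+o(1)). \tag{A.10}$$

There is asymptotic equality if $r\to0$ and $\theta\in[0,1)$ is fixed. Put $M=c_pr_+^p/\eta$.

*The curve $B_0$.* Symmetrize the MVE about the direction of its center. If $a\le\sqrt M$, then $t=o(M)$ by (A.3). Otherwise $\theta\le1+o(1)$, and (A.10) gives $t\le M(\theta f(\theta)+o(1))$. Maximizing over $\theta$ yields

$$B_0\le(1+o(1))\,M\,p^{-1/2}f(p^{-1/2}). \tag{A.11}$$

Conversely, Lemma 5 with $\theta=\frac12$, $|D|=r_{1/256}^p$ and $a=c/\eta$ gives $B_0\ge c/\eta$.

*Lower bound for $B_1$.* Fix a small $\delta>0$. Take $\theta=1/p$, $a=(1-2\delta)Mf(1/p)$ and $|D|=(1-\delta)r_+^p$. This spheroid eventually has $F$-mass above $\eta$, so Lemma 4 applies with $\xi=(1+1/p)a$.

The MVE $D(t,L,r)$ has $Lr\ge(\xi-z)/2$ by (A.3), and hence $r^{p-1}\le C\eta$. Thus $kL\ge\xi$ and $\|T_1\|\ge\xi$. Dividing by (A.11) and letting $\delta\downarrow0$ gives (4.1).

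*Upper bound for $B_1$.* Let $E(\mu,A)$ be an MVE and $m=T_1$.

Suppose first that $F(E)>\frac12$. By (A.2) all semi-axes are at least $\frac12$, so $\operatorname{tr}A\le4p$ and $a(E)\le Cr_+^p$. In the metric $A$, the unit vectors along $m$ and $m-X$ differ by at most $2\|X\|_A/\|m\|_A$. Hence $\beta\ge1-2\operatorname{tr}A/\|m\|_A^2$, which gives $\|m\|\le Cr_+^p\eta^{-1/2}$.

Suppose next that $F(E)\le\frac12$, and put $d=\|m-\mu\|_A$. If $d\le2$, then (A.9) suffices. If $d>2$, let $\zeta(x)$ be the cosine, in the metric $A$, of the angle between $x-m$ and $\mu-m$, with $\zeta(m)=-1$. Optimality of $m$ gives $\int\zeta\,dG\le0$. On $E$ we have $\zeta\ge1-d^{-2}$, so

$$\int_{E^c}(1+\zeta)\,dG\le1/(2d^2).$$

The set $\{x\notin E:\|x\|\le r_{3/4},\ x\ne m\}$ has $G$-mass at least $\frac18$. It therefore contains a point $x$ with $1+\zeta(x)\le4/d^2$. The triangle with vertices $\mu,m,x$ is obtuse at $m$, so $m$ is within $A$-distance $d\sqrt{1-\zeta(x)^2}\le\sqrt8$ of the segment $[\mu,x]$. Thus $\|m\|\le\|\mu\|+r_{3/4}+3a(E)$.

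In all cases $\|m\|\le CM=\eta^{-1+o(1)}$.

*Upper bound for $B_2$.* Apply Lemma 6 with $L=\sqrt\eta$, and define $z'$ by $\Phi(-z')=\eta/2$. We have $1-h(y)\le(p-1)/(2y^2)$ for $y>0$. So $|t|\ge z'+\sqrt p$ would give $1-\mathrm Eh((|t|+Z)/L)<2\eta$, which Lemma 6 excludes.

The spheroid with this axis and center and with $r=(|t|+r_+)/L$ contains the centered ball of radius $r_+$, so it is admissible. Its volume is $\eta^{-(p-1)/2+o(1)}$. Now (A.9) gives $B_2\le\eta^{-(p+1)/2+o(1)}$.

*Lower bound for $B_2$.* Let $H=\Delta_{\xi e_1}$ with $\xi=\delta\eta^{-(p+1)/2}$ and $\delta$ a small constant. The spheroid with $t=\xi$, $Lr=2\xi$ and $r^{p-1}=C\eta$ has $F$-mass at least $\eta$. It is admissible by Lemma 1, since $t/L=r/2\le k$. So an optimal $E(\mu,A)$ has $|E|\le C\xi\eta$, and $a(E)+\|\mu\|\le C\xi$ by (A.9).

Suppose that $\|\mu-\xi e_1\|\ge\xi/2$. By (A.4), the symmetral of Lemma 1 has $t/L\ge k$. If $F(E)\ge\gamma_+>\frac12$, this symmetral contains the origin. Then $r\ge k$ and $|E|\ge k^{p-1}/2$, which is impossible for small $\delta$. Hence $\xi e_1\in E$ and $a(E)\ge\xi/2$. The shortest semi-axis $a'$, with direction $u$, therefore satisfies $(a')^{p-1}\le C\eta$.

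With $Y=\mu-X$,

$$\frac{\|Y\|}{\|Y\|_A}\le\min\left(a(E),\frac{a'\|Y\|}{|u^tY|}\right)\le\left(\frac{a(E)\,a'\,\|Y\|}{|u^tY|}\right)^{1/2}.$$

Since $\mathrm E|u^tY|^{-3/4}\le C$, Hölder's inequality gives $\|\psi_A(\mu)\|\le C\xi\sqrt{a'}$. By (A.4) and $\|\xi e_1-\mu\|_A\le1$, we get $\|\xi e_1-\mu\|\le C\xi\sqrt{a'}=o(\xi)$, a contradiction. Thus $B_2\ge\xi/2$. □

## References

Adrover J. and Yohai V. 2002. Projection estimates of multivariate location. The Annals of Statistics 30: 1760–1781.

Croux C. and Haesbroeck G. 2002. Maxbias curves of robust location estimators based on subranges. Journal of Nonparametric Statistics 14: 295–306.

Croux C., Haesbroeck G., and Rousseeuw P.J. 2002. Location adjustment for the minimum volume ellipsoid estimator. Statistics and Computing 12: 191–200.

Hatcher A. 2002. Algebraic Topology. Cambridge University Press, Cambridge.

Hössjer O. and Croux C. 1995. Generalizing univariate signed rank statistics for testing and estimating a multivariate location parameter. Journal of Nonparametric Statistics 4: 293–308.

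Lai K.A., Rao A.B., and Vempala S. 2016. Agnostic estimation of mean and covariance. In: Proceedings of the 57th IEEE Symposium on Foundations of Computer Science, pp. 665–674.

Lopuhaä H.P. 1992. Highly efficient estimators of multivariate location with high breakdown point. The Annals of Statistics 20: 398–413.

Minsker S. 2015. Geometric median and robust estimation in Banach spaces. Bernoulli 21: 2308–2335.

Rousseeuw P.J. 1985. Multivariate estimation with high breakdown point. In: Grossmann W., Pflug G., Vincze I., and Wertz W. (Eds.), Mathematical Statistics and Applications, Vol. B, Reidel, Dordrecht, pp. 283–297.

Yohai V.J. and Maronna R.A. 1990. The maximum bias of robust covariances. Communications in Statistics – Theory and Methods 19: 3925–3933.
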